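\documentclass[final,3p,times,numbers]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\Ac}{A_{\mathrm c}}
\newcommand{\Bc}{B_{\mathrm c}}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of Guaranteed Error Bounds for\\ the Simulation of Linear Vehicle Platoons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A platoon simulation can exclude a collision only if it accounts for what happens between simulation times. For a linear platoon whose input is constant over each step, Chen and Cetinkaya gave two step-size rules that keep every inter-vehicle distance within a prescribed amount of its last computed value. They proved the two guarantees separately, by estimating matrix exponentials. In this paper, we obtain both from one application of the product rule. Each rule bounds the initial value of a nonnegative function that decreases at least as fast as the platoon moves. The proof needs no solution formula, no growth estimate for the state, and no comparison theorem. It bounds all positions and velocities jointly, so it also contains their velocity theorem. Under their assumptions on drag and forward motion, it halves their error bound for fuel savings.
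\end{abstract}

\begin{keyword}
Vehicle Platoons, Linear Systems, Simulation, Step-Size Selection, Lyapunov Functions
\end{keyword}

\end{frontmatter}

\section{Introduction}

Vehicles in a platoon drive at short distances and rely on wireless messages to react to one another. If messages are lost during an emergency stop, the smallest distance may occur in the middle of the maneuver. A simulation sees only finitely many instants, so a safety conclusion requires a bound on the motion between them.

Chen and Cetinkaya \cite{chen} provide such a bound for a linear platoon whose input is held between communication times. Suppose that all communication times are simulation times. Their main result is that no inter-vehicle distance changes by more than a given $\alpha>0$ during a step, provided that the step satisfies either of two rules. The first rule \cite[Theorem~1]{chen} uses the norm of the system matrix. The second \cite[Theorem~2]{chen} uses the logarithmic norm of a lifted matrix. We work in the same setting, and our contributions are the following.

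First, we give one short proof for both rules, with their constants unchanged. While the input $u$ is held, both the state derivative $\dot x$ and the lifted state $(x,u)$ solve homogeneous linear equations. Both also contain every velocity and acceleration among their coordinates. Let $y$ be either vector, and let $\lambda$ be the rate in the corresponding rule. Then the function
\[
s\mapsto \frac{e^{\lambda(t-s)}-1}{\lambda}\,\|y(s)\|
\]
decreases at least as fast as the vector of positions and velocities moves, and it reaches zero at the time $t$ of interest. The rule ensures that it starts at no more than $\alpha/\sqrt2$.

Second, we show that this argument gives more than the distance bound. It contains the velocity bound \cite[Theorem~3]{chen}, now for either rule. Under the hypotheses of \cite[Theorem~4]{chen}, it halves the bound on the fuel-savings error.

Finally, we apply the argument in a moving frame. For the platoon models of \cite{chen}, this gives a rule that is never more restrictive than the first one and imposes no restriction of its own in steady cruising.

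Section~\ref{sec:work} discusses earlier proofs. Sections~\ref{sec:dyn} and~\ref{sec:dist} describe the model and its inputs. Section~\ref{sec:sim} contains the proof. Section~\ref{sec:fuel} treats fuel savings, Section~\ref{sec:ex} gives an example, and Section~\ref{sec:con} concludes.

\textbf{Notation:} We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces. The logarithmic norm of a real square matrix is
\[
\mu(M)\triangleq\lambda_{\max}\big((M+M^\top)/2\big)=\max_{\|z\|=1}z^\top Mz\le\|M\|.
\]
For $\lambda>0$, we set $g_\lambda(s)\triangleq(e^{\lambda s}-1)/\lambda$. This function is increasing and convex, with $g_\lambda(0)=0$ and $g_\lambda'=1+\lambda g_\lambda$. Derivatives at the endpoints of an interval are one-sided.

\section{Relevant Work and Research Gap}\label{sec:work}

\subsection{Existing Proofs}

The proof of \cite[Theorem~1]{chen} starts from the variation-of-constants formula. It estimates the free and forced responses separately through norms of matrix exponentials, and then recombines them. The proof of \cite[Theorem~2]{chen} bounds the derivative of a distance by the lifted state, invokes the inequality $\|e^{Ms}\|\le e^{\mu(M)s}$, and integrates the resulting bound. The proof of \cite[Theorem~3]{chen} repeats this calculation for velocities.

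\subsection{Self-Triggered Control and Reachability}

Logarithmic step-size rules are familiar in self-triggered control; see, for example, \cite[Proposition~5.1]{tiberi}. The closest result is due to Yang, Belta, and Tron \cite[Proposition~1]{yang}. For a held input and a vector field with Lipschitz constant $L$, they use the comparison theorem to obtain $\|x(t)-x(t_k)\|\le g_L(t-t_k)\|\dot x(t_k)\|$. This already implies the guarantee for the first rule. For linear systems, their estimate also follows by majorizing the exponential series, as is customary in reachability analysis \cite{girard}. These arguments use the norm of the system matrix and the speed of the whole state, neither of which appears in the second rule. Adaptive steps for linear reachability are studied in \cite{wetzlinger,bjorn}.

\subsection{Origins of the Ingredients}

The ingredients of our proof are classical. The logarithmic norm is due to Dahlquist and Lozinskii; see \cite{soderlind}. Following the norm of $\dot x$ is the idea of Krasovskii's method, and it appears together with logarithmic norms in \cite{coogan}. Bounding the length of a path by the decrease of a function underlies the Lyapunov tests of Bhat and Bernstein \cite{bhat}. Weights that depend on a clock are used for networked control in \cite{carnevale}. The lifted state and both rules are taken from \cite{chen}.

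What we add is the observation that the two rules and the velocity bound are instances of one statement, together with a direct proof of that statement. We are not aware of an earlier common proof.

\section{Vehicle Platoon Dynamics}\label{sec:dyn}

\subsection{Dynamics of individual vehicles}

The model of \cite{chen}, which builds on \cite{dolk}, has a virtual reference vehicle $0$ and actual vehicles $1,\ldots,n$, where $n\ge2$. Their positions, velocities, and accelerations satisfy
\begin{align}
\dot p_j&=v_j,\qquad \dot v_j=a_j,\label{eq:kin}\\
\dot a_j&=(u_j-a_j)/\tau_{\mathrm d},\qquad j\in\{0,\ldots,n\},\nonumber
\end{align}
where $u_j$ is the desired acceleration. For $i\in\{1,\ldots,n\}$, the spacing error $e_i$, its rate $f_i$, and $u_i$ evolve by
\begin{align*}
\dot e_i&=v_{i-1}-v_i-ha_i,\\
\dot f_i&=a_{i-1}-a_i-h(u_i-a_i)/\tau_{\mathrm d},\\
\dot u_i&=(-u_i+k_{\mathrm p}e_i+k_{\mathrm d}f_i+\hat u_{i-1})/h.
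\end{align*}
Here $\tau_{\mathrm d},h>0$, the gains $k_{\mathrm p},k_{\mathrm d}$ are real, and $\hat u_{i-1}$ is the last value of $u_{i-1}$ that vehicle $i$ has received, with $\hat u_0=u_0$.

\subsection{The platoon as a linear system}

Collect $(p_0,v_0,a_0)$ and the blocks $(e_i,f_i,p_i,v_i,a_i,u_i)$ in the state $x$, and let $u\triangleq[u_0,\hat u_0,\ldots,\hat u_{n-1}]^\top$. The equations above are the rows of
\begin{equation}\label{eq:sys}
\dot x=\Ac x+\Bc u.
\end{equation}
Our main proof uses only the following feature of these matrices.

\begin{assumption}\label{as:kin}
The quantities $p_j,v_j,a_j$, $j\in\{0,\ldots,n\}$, are distinct coordinates of $x$, and the rows of \eqref{eq:sys} for $p_j$ and $v_j$ are given by \eqref{eq:kin}.
\end{assumption}

The other communication topologies, the constant-distance policy, and the heterogeneous platoons of \cite{chen} change only the remaining rows. Hence all of them satisfy Assumption~\ref{as:kin}. No stability condition is needed.

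\section{Inter-vehicle Distances and Held Inputs}\label{sec:dist}

If vehicle $i$ has length $L_i$, the distance in front of it is
\[
d_i\triangleq p_{i-1}-p_i-L_i,\qquad i\in\{2,\ldots,n\}.
\]
Communication is attempted at the times in $\mathcal S\triangleq\{0,T,2T,\ldots\}$, where $T>0$. Whichever packets are lost, a received value can change only at these times. The time-discretized braking command $u_0$ of \cite{chen} is, by definition, held between the same times. The simulation times $0=t_0<t_1<\cdots$ form a set $\mathcal T$, and \cite{chen} requires $\mathcal S\subseteq\mathcal T$. No communication time then lies in the interior of a step, so the following assumption holds.

\begin{assumption}\label{as:hold}
The input $u$ is constant on each interval $[t_k,t_{k+1})$.
\end{assumption}

We need nothing else about braking or packet losses. We write $\Delta_k\triangleq t_{k+1}-t_k$.

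\section{Error Bounds for Time-Discretized Simulation}\label{sec:sim}

\subsection{The two step-size rules}

Let
\[
\tilde x\triangleq\begin{bmatrix}x\\u\end{bmatrix},\qquad
\tilde A\triangleq\begin{bmatrix}\Ac&\Bc\\0&0\end{bmatrix}.
\]
The rules of \cite[Theorems~1 and~2]{chen} are, respectively,
\begin{align}
\Delta_k&\le\frac1{\|\Ac\|}\ln\left(1+\frac{\alpha}{\sqrt2\,\big(\|x(t_k)\|+\|\Bc u(t_k)\|/\|\Ac\|\big)}\right),\label{eq:r1}\\
\Delta_k&\le\frac1{\mu(\tilde A)}\ln\left(1+\frac{\mu(\tilde A)\,\alpha}{\varphi\,\|\tilde x(t_k)\|}\right).\label{eq:r2}
\end{align}
A zero denominator inside a logarithm is read as imposing no restriction. The constant $\varphi$ is the largest norm of a row that expresses some $\dot d_i$ in terms of $\tilde x$. Since $\dot d_i=v_{i-1}-v_i$, we have $\varphi=\sqrt2$. The velocity bound of \cite[Theorem~3]{chen} is $\psi\alpha/\varphi$, where $\psi$ is the corresponding constant for $\dot v_i=a_i$. Thus $\psi=1$.

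\begin{remark}\label{rem:pos}
The hypothesis $\mu(\tilde A)>0$ in \cite[Theorem~2]{chen} always holds. The state $z$ with $p_0=v_0=1$ and all other coordinates zero has $z^\top\Ac z=1$ and $\|z\|^2=2$. Hence $\mu(\Ac)$, $\|\Ac\|$, and $\mu(\tilde A)$ are all at least $1/2$.
\end{remark}

\subsection{A common proof for both rules}

\begin{lemma}\label{lem}
Let $y$ and $\xi$ be continuously differentiable vector functions on $[t_k,t]$ with $\dot y=My$ and $\|\dot\xi\|\le\|y\|$. If $\lambda>0$ and $\lambda\ge\mu(M)$, then
\[
\|\xi(t)-\xi(t_k)\|\le g_\lambda(t-t_k)\,\|y(t_k)\|.
\]
\end{lemma}

\begin{proof}
If $y$ vanishes somewhere, then it vanishes identically and $\xi$ is constant. Otherwise, let $V(s)\triangleq g_\lambda(t-s)\|y(s)\|$. The product rule and $g_\lambda'=1+\lambda g_\lambda$ give
\begin{equation}\label{eq:key}
\dot V=-\|y\|+g_\lambda(t-s)\,\frac{y^\top My-\lambda\|y\|^2}{\|y\|}\le-\|y\|\le-\|\dot\xi\|.
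\end{equation}
Therefore $\|\xi(t)-\xi(t_k)\|\le V(t_k)-V(t)=V(t_k)$.
\end{proof}

We apply the lemma to the vector of all positions and velocities,
\[
\xi\triangleq[p_0,\ldots,p_n,v_0,\ldots,v_n]^\top.
\]

\begin{theorem}\label{thm:main}
Consider \eqref{eq:sys} under Assumptions~\ref{as:kin} and~\ref{as:hold}. Let $\alpha>0$, and suppose that step $k$ satisfies \eqref{eq:r1} or \eqref{eq:r2}. For $t\in[t_k,t_{k+1})$, put $\theta\triangleq(t-t_k)/\Delta_k\in[0,1)$. Then
\begin{equation}\label{eq:joint}
\|\xi(t)-\xi(t_k)\|\le\theta\alpha/\sqrt2.
\end{equation}
In particular, for every $i\in\{2,\ldots,n\}$,
\begin{equation}\label{eq:dv}
|d_i(t)-d_i(t_k)|\le\theta\alpha,\qquad |v_i(t)-v_i(t_k)|\le\theta\alpha/\sqrt2.
\end{equation}
\end{theorem}

\begin{proof}
Choose $y$, $M$, $\lambda$, and $R$ according to the rule that holds:
\begin{center}
\begin{tabular}{ccccc}
\toprule
Rule & $y$ & $M$ & $\lambda$ & $R$\\
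\midrule
\eqref{eq:r1} & $\dot x$ & $\Ac$ & $\|\Ac\|$ & $\|\Ac\|\,\|x(t_k)\|+\|\Bc u(t_k)\|$\\[2pt]
\eqref{eq:r2} & $\tilde x$ & $\tilde A$ & $\mu(\tilde A)$ & $\|\tilde x(t_k)\|$\\
\bottomrule
\end{tabular}
\end{center}
In both cases $\lambda\ge\mu(M)$ and $\|y(t_k)\|\le R$, and the rule reads $g_\lambda(\Delta_k)R\le\alpha/\sqrt2$. Since $u$ is constant on $[t_k,t]$, we have $\dot y=My$ there. The entries of $\dot\xi$ are the velocities and accelerations. These are distinct coordinates of $y$, so $\|\dot\xi\|\le\|y\|$. Lemma~\ref{lem} and the convexity of $g_\lambda$ yield
\[
\|\xi(t)-\xi(t_k)\|\le g_\lambda(\theta\Delta_k)R\le\theta\, g_\lambda(\Delta_k)R\le\theta\alpha/\sqrt2.
\]
Finally, $v_i$ is a coordinate of $\xi$, and $d_i+L_i$ is a difference of two coordinates, which is a linear functional of norm $\sqrt2$. This gives \eqref{eq:dv}.
\end{proof}

Since $\theta<1$, Theorem~\ref{thm:main} contains Theorems~1, 2, and~3 of \cite{chen}. In particular, if every step satisfies one of the rules and every computed distance exceeds $\alpha$, there is no collision during the simulated period.

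\begin{remark}
We do not claim the estimate in Lemma~\ref{lem} as new. It also follows by integrating $\|e^{Ms}\|\le e^{\mu(M)s}$, which is the route of \cite[Theorem~2]{chen}. Here the single line \eqref{eq:key} replaces both that inequality and the evaluation of its integral. The saving is larger for the first rule, where passing to $\dot x$ also removes the forced response. The velocity bound needs no separate argument.
\end{remark}

\begin{remark}
The use of \eqref{eq:kin} costs no generality in the distance bound. For arbitrary matrices $\Ac\ne0$ and $\Bc$, the same proof works with the scalar $\xi=d_i/\sqrt2$ under \eqref{eq:r1}. It works with $\xi=d_i/\varphi$ under \eqref{eq:r2}, provided that $\varphi$ and $\mu(\tilde A)$ are positive.
\end{remark}

\subsection{Longer steps with a moving frame}

Inequality \eqref{eq:joint} shows why the two rules are conservative. They limit the motion of the vehicles along the road, although distances depend only on relative motion. A third choice of $y$ removes the common motion.

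Let $\mathbf 1_p$ have ones in the position coordinates and zeros elsewhere. Positions do not occur on the right-hand side of any platoon model in \cite{chen}, so these models satisfy $\Ac\mathbf 1_p=0$.

\begin{prop}\label{prop}
Suppose that Assumptions~\ref{as:kin} and~\ref{as:hold} hold, that $\Ac\mathbf 1_p=0$, and that $\alpha>0$. Let $c_k$ be the mean of $v_0(t_k),\ldots,v_n(t_k)$. If
\begin{equation}\label{eq:r3}
g_{\mu(\Ac)}(\Delta_k)\,\big\|\Ac x(t_k)+\Bc u(t_k)-c_k\mathbf 1_p\big\|\le\alpha/\sqrt2,
\end{equation}
then \eqref{eq:dv} holds on step $k$. Moreover, \eqref{eq:r1} implies \eqref{eq:r3}.
\end{prop}

\begin{proof}
Take $y=\dot x-c_k\mathbf 1_p$, so that $\dot y=\Ac\dot x=\Ac y$. In $\xi$, replace each $p_j(t)$ by $p_j(t)-c_kt$. This leaves differences of positions unchanged, and the entries of $\dot\xi$ are again distinct coordinates of $y$. The proof of Theorem~\ref{thm:main} now applies with $R=\|y(t_k)\|$ and $\lambda=\mu(\Ac)$, which is positive by Remark~\ref{rem:pos}.

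Subtracting the mean from the velocities cannot increase their sum of squares. Hence $\|y(t_k)\|\le\|\dot x(t_k)\|\le\|\Ac\|\|x(t_k)\|+\|\Bc u(t_k)\|$. The last claim follows because $\mu(\Ac)\le\|\Ac\|$ and $g_\lambda(\Delta_k)=\int_0^{\Delta_k}e^{\lambda s}\,\mathrm ds$ increases with $\lambda$.
\end{proof}

We make no general comparison between \eqref{eq:r3} and \eqref{eq:r2}.

\section{Error Bound for Fuel Savings}\label{sec:fuel}

In the drag model used in \cite{chen}, vehicle $i\in\{2,\ldots,n\}$ saves fuel at the rate
\[
P_i(t)\triangleq\kappa\big(C_{\mathrm B}-C_i(d_i(t))\big)v_i^3(t).
\]
Here $C_{\mathrm B}$ is the drag coefficient of an isolated vehicle, and $C_i(d)\le C_{\mathrm B}$ is the coefficient at distance $d$. The constant $\kappa=\rho K_{\mathrm{vfa}}/(2Q_{\mathrm{LHV}}\eta_{\mathrm{engine}})>0$ combines air density, frontal area, heating value, and engine efficiency. Freezing the rate over step $k$ causes the error
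\[
E_{i,k}\triangleq\int_{t_k}^{t_{k+1}}\big(P_i(t_k)-P_i(t)\big)\,\mathrm dt.
\]
As in \cite{chen}, we consider forward motion and make the following assumption.

\begin{assumption}\label{as:drag}
There is an interval $[\underline d,d_{\max})$ on which $C_i'>0$ and $C_i''<0$.
\end{assumption}

Write $d_*\triangleq d_i(t_k)$ and $v_*\triangleq v_i(t_k)$, and define
\[
S_v\triangleq3\big(v_*+\alpha/\sqrt2\big)^2\big(C_{\mathrm B}-C_i(d_*-\alpha)\big),\qquad
S_d\triangleq v_*^3\,C_i'(d_*-\alpha).
\]

\begin{theorem}\label{thm:fuel}
Suppose that step $k$ satisfies the hypotheses of Theorem~\ref{thm:main}, or those of Proposition~\ref{prop} including \eqref{eq:r3}. If Assumption~\ref{as:drag} holds, $v_*\ge0$, and $\underline d+\alpha\le d_*<d_{\max}-\alpha$, then
\begin{equation}\label{eq:fuel}
|E_{i,k}|\le\frac{\kappa\alpha\Delta_k}{2}\left(\frac{S_v}{\sqrt2}+S_d\right).
\end{equation}
\end{theorem}

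\begin{proof}
With $d=d_i(t)$ and $v=v_i(t)$, we use the same splitting as \cite{chen}:
\[
\frac{P_i(t)-P_i(t_k)}{\kappa}=\big(C_{\mathrm B}-C_i(d)\big)(v^3-v_*^3)+v_*^3\big(C_i(d_*)-C_i(d)\big).
\]
By \eqref{eq:dv}, $d$ lies in $[d_*-\alpha,d_*+\alpha]$. On this interval, $0\le C_{\mathrm B}-C_i\le C_{\mathrm B}-C_i(d_*-\alpha)$ and $0<C_i'\le C_i'(d_*-\alpha)$. Also, $|v^3-v_*^3|\le3(v_*+\alpha/\sqrt2)^2|v-v_*|$. Therefore
\[
|P_i(t)-P_i(t_k)|\le\kappa\big(S_v|v-v_*|+S_d|d-d_*|\big)\le\kappa\theta\alpha\big(S_v/\sqrt2+S_d\big).
\]
The integral of $\theta$ over the step is $\Delta_k/2$, which gives \eqref{eq:fuel}.
\end{proof}

Since $\psi/\varphi=1/\sqrt2$, the right-hand side of \eqref{eq:fuel} is exactly half of the bound in \cite[Theorem~4]{chen}.

\section{An Example on Steady Cruising}\label{sec:ex}

Take $n=10$, $T=0.1\,\mathrm s$, and $\alpha=1$, as in \cite{chen}. Consider steady cruising at $30\,\mathrm{m/s}$, with all spacing errors, their rates, accelerations, desired accelerations, and inputs equal to zero. Then $\|\xi(t)-\xi(t_k)\|=30\sqrt{11}\,(t-t_k)$. By \eqref{eq:joint}, any step allowed by \eqref{eq:r1} or \eqref{eq:r2} satisfies
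\[
\Delta_k\le\frac1{30\sqrt{22}}\approx0.0071\,\mathrm s.
\]
Both rules thus need at least $15$ steps per communication interval, whatever the gains and the origin of the positions. In contrast, $\dot x=30\,\mathbf 1_p$, so the left-hand side of \eqref{eq:r3} vanishes and one step per interval suffices. This is an exact calculation for cruising; we have not measured running times for braking maneuvers.

\section{Conclusion}\label{sec:con}

For linear platoons with inputs held over each step, we derived both distance guarantees and the velocity guarantee of Chen and Cetinkaya by differentiating one function. The two rules correspond to two vectors that contain the velocities and accelerations, namely $\dot x$ and $(x,u)$. A third choice gives a rule in a moving frame. Under the original drag and forward-motion assumptions, keeping track of the elapsed fraction of a step halves the fuel-savings error bound.

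\end{document}
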